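# ROW-BY-ROW METHODS WITH A FIXED SCHUR COMPLEMENT BOUND: APPROXIMATION AND OSCILLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row-by-row (RBR) method of Wen, Goldfarb, Ma and Scheinberg for the maxcut SDP relaxation is implemented with a fixed lower bound $\nu$ on the Schur complement. Its convergence theory concerns a barrier method in which this bound changes from row to row. We ask what the implemented method does when it is left to run. Suppose that the nonzero off-diagonal costs have magnitude at least one and total magnitude $W$, and that $\nu\le(\epsilon/W)^c$, where $\epsilon\le1$ and $c$ is an absolute constant. We prove that, from any positive definite start, every iterate after $1/\nu$ cycles is $\epsilon$-optimal. The dependence of $\nu$ on the instance cannot be removed. For every $\nu\in(0,1)$ we construct a very large instance, with real weights of both signs, on which the method started at the identity oscillates forever. It infinitely often attains almost a fraction $1-\nu$ of the optimal value, and infinitely often loses almost all of its progress. The construction rests on a universality theorem: for a suitable cost matrix, a principal submatrix of the iterates approximately follows any Lipschitz differential equation prescribed on a compact set of correlation matrices $Y\succ\nu I$.

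**Key words.** semidefinite programming, row-by-row method, block coordinate descent, Gauss-Seidel method, maximum cut, nonconvergence

**AMS subject classifications.** 90C22, 90C27, 65K05, 37N40

## 1. Introduction.

In this paper we study the long-run behavior of the row-by-row (RBR) method [14] for the semidefinite programming (SDP) problem

$$F^*:=\min\{\langle C,X\rangle : X_{ii}=1,\ i=1,\dots,n,\ X\succeq0\},\tag{1.1}$$

which contains the maxcut relaxation [6]. Each step minimizes over one row and column, subject to the corresponding Schur complement being at least $\nu>0$. The step costs one matrix-vector product, and the experiments in [14] use the fixed value $\nu=10^{-6}$.

Theorem 3.4 of [14] proves convergence of row-by-row minimization of $\langle C,X\rangle-\sigma\log\det X$. That iteration uses a different $\nu$ at each step, computed from the current iterate. With $\nu$ fixed, updating one row can violate the bound for another, so the method is not even a descent method. It is tempting to regard the difference as harmless when $\nu$ is small. We ask whether it is.

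The answer depends on the size of $\nu$ relative to the instance. For integer costs, a polynomially small $\nu$ gives an $\epsilon$-optimal solution in a number of cycles polynomial in $1/\epsilon$ and the total weight (Theorem 3.1). On the other hand, for every fixed $\nu$ there is a real cost matrix on which the objective values, starting from $X=I$, oscillate forever over almost the whole interval between $(1-\nu)F^*$ and their initial value $0$ (Theorem 5.1). Thus no value of $\nu$ guarantees any fixed fraction of the optimum in the limit on all instances.

The fixed-$\nu$ iteration was adopted for phase retrieval by Waldspurger, d'Aspremont and Mallat [12], who also analyze it through the barrier problem and note that explicit complexity bounds are unavailable. For $\nu=0$ the iteration is, in factored form, the Mixing method. Wang, Chang and Kolter [13] prove that a damped version converges to an optimum for almost all costs and starting points. Erdogdu, Ozdaglar, Parrilo and Vanli [4] give rates of convergence to stationarity, and obtain global approximation guarantees by adding Lanczos steps. These analyses rely on descent. We know of no earlier error bound or counterexample for fixed $\nu>0$.

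Coordinate descent can fail to converge on nonconvex functions [9] and on smooth convex functions [3], but in those examples the objective values are monotone. Our counterexample is closer to the universality theorems of Smale [10] for competing species and of Andrade, Frongillo and Piliouras [2] for replicator dynamics. Those systems allow nonsymmetric interactions. Here all interactions come from one symmetric matrix, and the main task is to make one group of rows influence another with almost no reaction. Once this is done, we approximate vector fields by sums of ridge functions, as in [5].

### 1.1. Preliminaries.

The diagonal of $C$ does not affect the iteration, so we take it to be zero. We also assume that $C$ has no zero row. Then $\langle C,I\rangle=0>F^*$. We write $W:=\sum_{i,j}|C_{ij}|$ and $i^c:=\{1,\dots,n\}\setminus\{i\}$. The set of positive semidefinite $m\times m$ matrices with unit diagonal is $\mathcal E_m$. Vector norms are denoted by $|\cdot|$.

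Section 2 rewrites the method in terms of vectors, and section 3 proves the polynomial bound. Section 4 shows how to make the iterates follow a differential equation. Section 5 uses this to make the objective oscillate.

## 2. A vector form of the RBR method.

Algorithm 1 is Algorithm 2 of [14] without its stopping test. We denote by $X^k$ the iterate after $k$ cycles and put $F^k:=\langle C,X^k\rangle$.

> **Algorithm 1: The RBR method with fixed $\nu\in(0,1)$**
>
> Choose a feasible $X=X^0\succ0$. In each cycle, for $i=1,\dots,n$:
>
> 1. Compute $x:=X_{i^c,i^c}C_{i^c,i}$ and $\gamma:=x^\top C_{i^c,i}$.
> 2. Replace $X_{i^c,i}$ and $X_{i,i^c}^\top$ by $-\sqrt{(1-\nu)/\gamma}\;x$.

Represent $X^0$ as the Gram matrix of unit vectors $v_1,\dots,v_n$ in a Hilbert space. Fix an infinite orthonormal family orthogonal to them, and use one new member of it at each step. We call this the *fresh vector* of the step.

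**Lemma 2.1.** *Step $i$ of Algorithm 1 is the update*

$$v_i\leftarrow\sqrt{1-\nu}\,\frac{g_i}{|g_i|}+\sqrt\nu\,e,\qquad g_i:=-\sum_jC_{ij}v_j,\tag{2.1}$$

*where $e$ is fresh. All iterates are positive definite, and $g_i\ne0$.*

*Proof.* We have $\gamma=|g_i|^2$ and $x_j=-\langle v_j,g_i\rangle$, so (2.1) produces the required inner products. The fresh component preserves linear independence, which implies $g_i\neq0$. □

Although the method is deterministic, the last term of (2.1) acts like noise, and we use that word for it.

## 3. The RBR method with a polynomially small $\nu$.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Suppose that every nonzero entry of $C$ has magnitude at least $1$, that $0<\epsilon\le1$, and that $0<\nu\le(\epsilon/W)^c$. Then, for every feasible $X^0\succ0$,*

$$F^k\le F^*+\epsilon\qquad\text{for all }k\ge1/\nu .$$

*Proof.* Put $R:=W/\epsilon\ge2$, and write $a\lesssim b$ if $a\le R^{c'}b$ for an absolute constant $c'$. An integer $\ell$, equal to a fixed power of $R$ rounded up, will be chosen at the end. The exponents $c'$ do not depend on it. We write $o(1)$ for quantities $\lesssim\ell^{c'}\sqrt\nu$. Choosing $c$ last makes these smaller than any prescribed power of $1/R$.

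Let $V_t$ have as rows the vectors after cycle $t$, and let $E_t$ have as rows the fresh vectors of that cycle. Let $D_t$ be the diagonal matrix with entries $d_i^t:=|g_i|/\sqrt{1-\nu}\le W$, and let $L$ be the strictly lower triangular part of $C$. Then (2.1) reads

$$(D_t+L)V_t+L^\top V_{t-1}=\sqrt\nu\,D_tE_t.\tag{3.1}$$

Step $i$ changes the objective by $-2\langle g_i,v_i^t-v_i^{t-1}\rangle=-d_i^t|v_i^t-v_i^{t-1}|^2+2\nu d_i^t$. Hence

$$F^t-F^{t-1}\le-\delta_t+4\nu W,\qquad\delta_t:=\sum_id_i^t|v_i^t-v_i^{t-1}|^2.\tag{3.2}$$

For $t\ge2$, let $j$ be the index with $C_{ij}\ne0$ that was updated most recently before step $i$. Its fresh vector $e$ is orthogonal to $v_i^{t-1}$ and to the other vectors that occur in $g_i$. Thus $\langle v_i^t-v_i^{t-1},e\rangle=-C_{ij}\sqrt\nu/d_i^t$, and

$$\delta_t\ge\nu/d_i^t\qquad\text{for every }i.\tag{3.3}$$

*Step 1: a window with little motion.* Suppose that $F^k>F^*+\epsilon$ for some $k\ge1/\nu$. By (3.2), the last $\lfloor\epsilon/(8\nu W)\rfloor$ cycles up to $k$ all end with an error above $\epsilon/2$, and their values of $\delta_t$ sum to at most $3W$. Some $2\ell$ consecutive cycles among them, which we renumber $1,\dots,2\ell$, therefore satisfy $\sum\delta_t\lesssim\ell\nu$.

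By (3.3), $1/d_i^t\lesssim\ell$ in this window. So $\sum\|V_t-V_{t-1}\|_F^2\lesssim\ell^2\nu$, and the matrices $D_t$ differ from each other by $o(1)$. One cycle in the window has $\delta_t\lesssim\nu$. Applying (3.3) to that cycle improves these bounds to

$$1/d_i^t\lesssim1,\qquad\sum_{t=1}^{2\ell}\|V_t-V_{t-1}\|_F^2\lesssim\ell\nu.\tag{3.4}$$

Put $D:=D_1$, $S:=D+C$ and $q(x):=-x^\top Sx$. By (3.1), $SV_1=L^\top(V_1-V_0)+\sqrt\nu DE_1=o(1)$. If $X^*$ is optimal, then

$$\epsilon/2<\langle S,X^1\rangle-\langle S,X^*\rangle\le o(1)-n\lambda_{\min}(S).$$

Since $n\le W$, there is a unit vector $u$ with $q(u)\ge\lambda:=\epsilon/(4W)$.

*Step 2: the fresh vectors excite $u$.* For $1\le s\le\ell$, let $f_s:=\nu^{-1/2}E_s^\top D_s^{-1}(D_s+L)u$. These vectors are mutually orthogonal, and $|f_s|^2\lesssim1/\nu$. By (3.1), $V_sf_s=u$. By Bessel's inequality and (3.4), there is an $s$ for which the vectors $x_t:=V_{s+t}f_s$ satisfy

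$$x_0=u,\qquad\sum_{t=1}^{\ell}|x_t-x_{t-1}|^2\le B,\qquad\text{where }B\lesssim1.\tag{3.5}$$

In particular $|x_t|\lesssim\ell$, and (3.1) gives

$$(D+L)x_t+L^\top x_{t-1}=o(1).\tag{3.6}$$

*Step 3: the excitation does not die out.* Any sequence that satisfies (3.6) and has norms $\lesssim\ell$ obeys the classical Gauss-Seidel identity [8],

$$q(x_t)-q(x_{t-1})=(x_t-x_{t-1})^\top D(x_t-x_{t-1})+o(1).\tag{3.7}$$

To see this, write twice the left side of (3.6) as $S(x_t+x_{t-1})+(D+L-L^\top)(x_t-x_{t-1})$, and take the inner product with $x_t-x_{t-1}$.

By (3.5), some $T\le\lceil64W^2B/\lambda^2\rceil\lesssim1$ has $|x_T-x_{T-1}|\le\lambda/(8W)$. Then $|Sx_T|\le\lambda/8+o(1)$ by (3.6), and $q(x_T)\ge\lambda-o(1)$ by (3.7). Consequently

$$q(x_T-x_0)=q(x_T)+q(u)+2u^\top Sx_T\ge\tfrac74\lambda-o(1).$$

The sequence $x_{t+T}-x_t$ also satisfies (3.6). Hence $q(x_{t+T}-x_t)\ge\lambda$ for $0\le t\le\ell-T$.

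Since $\|S\|\le2W$, any $T$ consecutive terms of the sum in (3.5) add up to at least $\lambda/(2WT)$. Thus $\lfloor\ell/T\rfloor\lambda/(2WT)\le B$. This is false when $\ell$ is a sufficiently large power of $R$. □

## 4. Prescribing the dynamics of the RBR method.

From now on $\nu\in(0,1)$ is fixed and we choose $C$.

### 4.1. Networks.

A *network* consists of ordered nodes, symmetric edge weights $A_{ij}$ with $A_{ii}=0$, and noise levels

$$\nu_i\in\mathcal N:=\{\nu/(\nu+M(1-\nu)):M=1,2,\dots\}.$$

No node is isolated. The nodes are updated cyclically by (2.1), with $\nu_i$ in place of $\nu$ and with *input* $g_i=\sum_jA_{ij}v_j$. We call $A_{ij}v_j$ the *force* of $j$ on $i$, and $\sum|A_{ij}|$ the *weight* of the network. We use the same symbol for a node and its vector, with a superscript $t$ for the value after cycle $t$. Every interval $[x,2x]$ with $x>0$ small meets $\mathcal N$.

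**Lemma 4.1.** *For each network there is a matrix $C$, in which every node is represented by a group of rows, such that each run of Algorithm 1 induces a run of the network with the following properties.*

1. *$F^t=-\sum A_{ij}\langle v_i^t,v_j^t\rangle$, and $W\le\sum|A_{ij}|/(1-\nu)$.*
2. *If rows $i',j'$ represent nodes $i\ne j$, then $X^t_{i'j'}=(1-\nu)\langle v_i^t,v_j^t\rangle+O(\sqrt{\nu_i}+\sqrt{\nu_j})$ for $t\ge1$.*
3. *The initial vectors have norm at most $(1-\nu)^{-1/2}$. If $X^0=I$, they are orthogonal and $|v_i^0|^2=\nu_i/\nu$.*

*Proof.* Let $\nu_i$ correspond to the integer $M_i$, and put $\mu_i^2:=1-\nu+\nu/M_i$. Represent node $i$ by $M_i$ consecutive rows. Set $C_{i'j'}:=-A_{ij}/(M_iM_j\mu_i\mu_j)$, and let $v_i$ be the average of the vectors of group $i$, divided by $\mu_i$.

All rows of group $i$ receive the same positive multiple of $\sum_jA_{ij}v_j$. Averaging (2.1) therefore gives the network update, with noise level $\nu/(M_i\mu_i^2)=\nu_i$. Statements 1 and 3 follow by substitution.

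For statement 2, observe that inputs depend on fresh vectors only through their group averages. So the fresh vector of a single row of group $i$ has inner product at most $M_i^{-1/2}$ with any normalized input, and $\nu/M_i\le\nu_i$. □

A *terminal* with step $h\in\mathcal N$ and scale $S$ is a node $a$ of noise level $h$, immediately preceded by an *anchor*. The anchor has noise level at most $h^4$ and is joined only to $a$, with weight $S/h$. Let $Sf$ be the sum of the other forces on $a$, with $f$ bounded. The anchor equals $a^{t-1}+O(h^2)$ when $a$ is updated, so for $t\ge2$

$$a^t=(1-h/2)a^{t-1}+h\,\Pi f+\sqrt h\,e+O(h^2),$$

where $\Pi$ is the projection orthogonal to $a^{t-1}$. For $t=1$ the same holds with $a^0$ normalized.

For small $h$, a terminal thus moves by at most $2\sqrt h$ per cycle. The Gram matrix $Z^t$ of several terminals with step $h$ satisfies, for $i\ne j$,

$$Z_{ij}^t-Z_{ij}^{t-1}=h\big(\langle\Pi_if_i,a_j^{t-1}\rangle+\langle\Pi_jf_j,a_i^{t-1}\rangle-Z^{t-1}_{ij}\big)+O(h^{3/2}).\tag{4.1}$$

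If $X^0=I$, then $Z^1=I+O(\sqrt h)$.

### 4.2. Edges with programmable weights.

We first show that a node locks onto a rotating input. The underlying equation is a spherical form of Adler's phase-locking equation [1].

Call a sequence of orthonormal pairs $(r_t,\tilde r_t)$ a *rotating pair* with step $\tau$ if, with absolute implied constants,

$$r_t-r_{t-1}=\tau\tilde r_t+O(\tau^2),\qquad\tilde r_t-\tilde r_{t-1}=-\tau r_t+O(\tau^2).$$

Then $(\tilde r_t,-r_t)$ is also a rotating pair. Let $p\ne0$ be orthogonal to all these vectors, and let $b\in\mathbb R$. Define $\lambda=\lambda(|p|,b)>0$ and unit vectors $v_t^\pm$ by

$$\frac{|p|^2}{\lambda^2}+\frac{b^2}{1+\lambda^2}=1,\qquad v_t^\pm:=\pm\frac p\lambda+\frac{b(\pm\lambda r_t-\tilde r_t)}{1+\lambda^2}.$$

With $f_t:=p+br_t$, direct substitution gives

$$\langle f_t,v_t^\pm\rangle=\pm\lambda,\qquad f_t\mp\lambda v_t^\pm=\frac{b(r_t\pm\lambda\tilde r_t)}{1+\lambda^2},\qquad v_t^\pm-v_{t-1}^\pm=\tau(f_t\mp\lambda v_t^\pm)+O(\tau^2).\tag{4.2}$$

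**Lemma 4.2.** *Let $(|p|,b)$ range over a compact subset of $(0,\infty)\times\mathbb R$, and let $0<\theta<1$. There are $\sigma,\beta\in(0,\theta)$ and $T>0$ such that the following holds for all small $\tau$. Suppose that a node $v$ has noise level in $[2\sigma\tau,4\sigma\tau]$ and that, during an interval of cycles, its input is a positive multiple of*

$$v^{t-1}+\tau(f_t+\delta_t)+n_t,\qquad|\delta_t|\le\beta,\quad|n_t|^2\le\beta\tau .$$

*Suppose also that $n_t\perp v^{t-1}$, and that $n_t$ and the fresh vector of $v$ are orthogonal to $p,r_t,\tilde r_t$. Then $|v^t-v_t^+|\le\theta$ throughout the interval, except in its first $T/\tau$ cycles.*

*Proof.* Write the noise level as $2\sigma'\tau$. Put $c_t:=\langle f_t,v^{t-1}\rangle$ and $y_\pm:=1-\langle v^t,v_t^\pm\rangle$. The displayed input has norm $1+\tau c_t+O(\tau\beta+\tau^2)$. By (4.2), in one cycle $y_\pm$ changes by

$$\tau\big(\sigma'-(c_t\pm\lambda+\sigma')y_\pm\big)+O(\tau\beta+\tau^2).$$

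We have $4\ge y_++y_-\ge|v_t^+-v_t^-|^2/4\ge|p|^2/\lambda^2$. Hence $x:=y_+/(y_++y_-)$ changes by

$$\tau\Big(-2\lambda x(1-x)+\sigma'\frac{1-2x}{y_++y_-}\Big)+O(\tau\beta+\tau^2).$$

For small $\sigma$, the expression in parentheses is bounded above by a negative constant on $\theta^2/16\le x\le1$. Choose $\beta$ and $\tau$ small compared with this constant. Then $x$ falls below $\theta^2/16$ within $O(1/\tau)$ cycles and remains below $\theta^2/8$. Finally, $|v^t-v_t^+|^2=2y_+\le8x$. □

The next result is the main tool. It produces, on average, edge weights that are arbitrary functions of the current Gram matrix.

**Proposition 4.3.** *Let $\Lambda$ be a continuous map from $\mathcal E_m$ to the symmetric $m\times m$ matrices, and let $\theta>0$. There are an integer $K$, a number $\beta_0>0$ and a consecutive group of nodes, called a controller, that is joined to outside nodes $a_1,\dots,a_m$ only and has the following property in any network.*

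*Suppose that $t_0\ge1$ and that each $a_i^t$ stays within $\beta_0$ of $a_i^{t_0}$ for $t_0\le t\le t_0+K$. Let $Z$ be the Gram matrix of the $a_i^{t_0}$, and let $\bar f_i$ be the mean force of the controller on $a_i$ over the next $K$ cycles. Then*

$$\Big|\Pi_i\Big(\bar f_i-\sum_j\Lambda_{ij}(Z)a_j^{t_0}\Big)\Big|\le\theta,$$

*where $\Pi_i$ is the projection orthogonal to $a_i^{t_0}$.*

*Proof.* Index the $J:=m(m-1)/2$ pairs $i<j$ by $l$, and put $p_l:=a_i+a_j/2$. The numbers $s_l:=|p_l|^{1/2}=(5/4+Z_{ij})^{1/4}$ determine $Z$ continuously.

The function $\psi(b):=1/\lambda(1,b)$ is continuous, bounded and nonconstant. For any such function, the span of the functions $\psi(b_0+\sum b_ls_l)$ is dense in the continuous functions on every compact subset of $\mathbb R^J$ [7, Theorem 2]. We may require all $b_l\neq0$.

Forces add, and multiplying all edge weights of a controller by a positive number does not change its own updates. So it suffices to treat, for all sufficiently large $K$, the case

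$$\Lambda_{ij}=\Lambda_{ji}=c\,\psi(b),\qquad b:=b_0+\sum_lb_ls_l,$$

for one pair $i<j$ and $c\ne0$, with all other entries zero. Put $q:=a_i+\delta a_j$, where $\delta$ has the sign of $c$ and is so small that $1/\lambda(|q|,b)$ is uniformly close to $\psi(b)$.

We use small parameters $\gamma$ and $\tau=2\pi/M$, with $M$ an integer, and large parameters $R$ and $H$. Put $N:=M^4$ and $\kappa_l:=b_l/\gamma$. The nodes of the controller, in order, are

$$\omega;\quad x_l^\pm;\quad u_l;\quad w;\quad z_{N-1},\dots,z_1;\quad\omega'.$$

The nodes $\omega,\omega'$ have noise level $\nu$. The nodes $x_l^\pm$ and $z_j$ have noise level at most $H^{-2}$. We only consider cycles $t>t_0+N$.

*Step 1: a rotating pair.* Let $\xi_t$ be the fresh vector of $\omega$ in cycle $t$. Join $\omega$ to $\omega'$ with weight $H^N$, and join $z_j$ to $z_{j-1}$ with weight $H^{N-j}$. Join $z_1$ to $\omega$ and $\omega'$ so that it receives the force $H^{N-1}(\omega-\sqrt{1-\nu}\,\omega')/\sqrt\nu$. All remaining weights will be independent of $H$.

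The heaviest edges dominate the inputs of $\omega$ and of the $z_j$. Therefore

$$(\omega^t-\sqrt{1-\nu}\,\omega'^{\,t-1})/\sqrt\nu=\xi_t+O(1/H),\qquad z_j^{t-1}=\xi_{t-j}+O(1/H).$$

By adding edges, we can thus give $x_l^\pm$, $u_l$ and $w$ any fixed linear combination of $\xi_t,\dots,\xi_{t-N+1}$ as a force, up to $O(1/H)$. In particular we can use

$$r_t:=\sqrt{2/N}\sum_{j=0}^{N-1}\cos(j\tau)\,\xi_{t-j},\qquad\tilde r_t:=-\sqrt{2/N}\sum_{j=0}^{N-1}\sin(j\tau)\,\xi_{t-j}.$$

These vectors are orthonormal. The addition formulas and $N^{-1/2}=O(\tau^2)$ show that they form a rotating pair. They are orthogonal to all $a_i^{t_0}$ and to the fresh vectors of the other nodes.

*Step 2: a one-way coupling.* Give $x_l^\pm$ the input

$$\frac R{2J}\,(y_l\pm R\xi_t),\qquad y_l:=J\kappa_lu_l^{t-1}-w^{t-1}.$$

Since $\xi_t\perp y_l$, we have $x_l^++x_l^-=2y_l/\sqrt{R^2+|y_l|^2}+O(1/H)$. By symmetry of the weights, this pair exerts the force $\kappa_ly_l$ on $u_l$ and $-y_l/J$ on $w$. The errors are arbitrarily small when $R$, and then $H$, are large.

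Next join $u_l$ to $w$ with weight $\kappa_l$. Because $u_l$ precedes $w$, this edge cancels the term $-\kappa_lw^{t-1}$ in the input of $u_l$, but it adds the *new* value $\kappa_lu_l^t$ to the input of $w$. Finally add edges to the outside nodes and to the nodes of Step 1 so that, up to arbitrarily small errors, the inputs are

$$u_l:\quad J\kappa_l^2\big(u_l^{t-1}+\tau(\gamma^2p_l+r_t)\big),\tag{4.3}$$

$$w:\quad w^{t-1}+\sum_l\kappa_l(u_l^t-u_l^{t-1})+\tau\Big(q+b_0\tilde r_t-\sum_l\kappa_lr_t\Big).\tag{4.4}$$

For small $\beta_0$, we may also replace $p_l$ and $q$ by their values at time $t_0$.

*Step 3: tracking.* Let $\lambda_l:=\lambda(\gamma^2|p_l|,1)$. Its defining equation is $\lambda_l^4/(1+\lambda_l^2)=\gamma^4|p_l|^2$, so $\lambda_l=\gamma s_l+O(\gamma^3)$.

Apply Lemma 4.2 to (4.3) with accuracy $\theta_1$, and take $\tau\le\theta_1$. After a transient, expanding the update and using (4.2) gives

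$$u_l^t-u_l^{t-1}=\tau\Big(\frac{r_t+\lambda_l\tilde r_t}{1+\lambda_l^2}+O(\theta_1)\Big)+\sqrt{\nu_l}\,e_l,$$

where $\nu_l\le4\theta_1\tau$ is the noise level of $u_l$ and $e_l$ is its fresh vector. Hence (4.4) equals

$$w^{t-1}+\tau\big(q+b\tilde r_t+O(\gamma+\theta_1/\gamma)\big)+n_t,\qquad n_t:=\sum_l\kappa_l\sqrt{\nu_l}\,e_l .$$

Here $|n_t|^2=O(\theta_1\tau/\gamma^2)$, and $n_t$ has the orthogonality required by Lemma 4.2. That lemma therefore applies to $w$, with the pair $(\tilde r_t,-r_t)$ and any accuracy $\theta_0$. We choose first its constants $\sigma,\beta$, and then $\gamma$, $\theta_1$, $\tau$, $R$, $H$, $\beta_0$, in that order.

*Step 4: averaging.* By telescoping, the means of $r_t$ and $\tilde r_t$ over $K$ cycles are $O(\tau+1/(K\tau))$. For large $K$ the transients are negligible. So the mean of $w$ is as close as we wish to $q/\lambda(|q|,b)$. The mean of $u_l$ is as close as we wish to $0$, since $\gamma^2|p_l|/\lambda_l=O(\gamma)$.

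The edges from $u_l$ to the outside nodes have weight at most $Jb_l^2\tau$, which is independent of $\gamma$. The edges from $w$ to $a_i$ and $a_j$ have weights $\tau$ and $\tau\delta$. Multiply all weights by $|c|/(\tau|\delta|)$. The mean forces on $a_i$ and $a_j$ are then arbitrarily close to

$$\frac{|c|}{|\delta|}\,\frac{a_i+\delta a_j}{\lambda(|q|,b)}\qquad\text{and}\qquad c\,\frac{a_i+\delta a_j}{\lambda(|q|,b)},$$

and the other mean forces are arbitrarily small. Applying $\Pi_i$ and $\Pi_j$ proves the claim. □

### 4.3. Following a differential equation.

The vector fields below are defined on the affine space of symmetric $m\times m$ matrices with unit diagonal. We write $\Phi_s$ for their flows.

**Lemma 4.4.** *Let $g$ be a Lipschitz vector field that equals $I-Z$ outside a compact set of positive definite matrices, and let $\epsilon,T>0$. There are a controller and a number $\theta>0$ such that, for every small $h\in\mathcal N$, the Gram matrix of $m$ terminals of step $h$ and scale $1$ attached to the controller satisfies*

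$$\|Z^{t+j}-\Phi_{jh}(Z^t)\|\le\epsilon\qquad(t\ge1,\ 0\le jh\le T).$$

*This remains true if the terminals receive additional forces of norm at most $\theta$.*

*Proof.* For $Z\succ0$, let $\Lambda(Z)$ be the symmetric solution of $\Lambda Z+Z\Lambda=g(Z)-I+Z$. It extends by zero to a continuous map on $\mathcal E_m$. The right side has zero diagonal, so $\sum_j\Lambda_{ij}a_j\perp a_i$.

Take the controller of Proposition 4.3. Its hypothesis holds once $2K\sqrt h\le\beta_0$. Summing (4.1) over $K$ cycles gives

$$Z^{t+K}=Z^t+Kh\big(g(Z^t)+O(\theta)+o(1)\big)\qquad(h\to0),$$

where the constant in $O(\theta)$ depends only on $m$. This is a perturbed Euler scheme. Gronwall's inequality gives the result when $\theta$, and then $h$, are small. □

**Theorem 4.5.** *Let $\nu\in(0,1)$, $m\ge2$ and $\Omega:=\{Y\in\mathcal E_m:Y\succ\nu I\}$. Let $g$ be a Lipschitz vector field that equals $I-Y$ outside a compact subset of $\Omega$. For all $\epsilon,T>0$ there are a matrix $C$, a set $\alpha$ of $m$ indices and $h\in(0,\epsilon)$ such that, from every feasible $X^0\succ0$, the submatrices $Y^k:=X^k_{\alpha,\alpha}$ satisfy*

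$$\|Y^{k+j}-\Phi_{jh}(Y^k)\|\le\epsilon\qquad(k\ge1,\ 0\le jh\le T).$$

*If $X^0=I$, then also $\|Y^1-I\|\le\epsilon$.*

*Proof.* The substitution $Y=\nu I+(1-\nu)Z$ turns $g$ into a field as in Lemma 4.4. Apply that lemma and Lemma 4.1, and let $\alpha$ contain one row from each terminal. Then $Y^k=\nu I+(1-\nu)Z^k+O(\sqrt h)$. □

Every Lipschitz field on a compact subset of $\Omega$ has an extension of the required kind. For example, the three off-diagonal entries of a $3\times3$ submatrix can follow a rescaled Lorenz system in this sense.

We shall need the following special case.

**Corollary 4.6.** *Let $\Gamma:\mathbb R/\mathbb Z\to\{Z\in\mathcal E_m:Z\succ0\}$ be a smooth embedding with $\Gamma(0)=I$, and let $\epsilon'>0$. The controller in Lemma 4.4 can be chosen so that, if $X^0=I$, there are real numbers $s_t$ with*

$$\|Z^t-\Gamma(s_t)\|\le\epsilon',\qquad|s_1|\le\epsilon',\qquad s_{t+1}-s_t=O(h),\qquad|s_{t+j}-s_t-jh|\le\epsilon'$$

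*for all $t\ge1$ and $0\le jh\le2$.*

*Proof.* In tubular coordinates $(s,y)$ around $\Gamma$, take the field $\dot s=1$, $\dot y=-y$, and extend it by a cutoff. Apply Lemma 4.4 with $T=2$ and a sufficiently small error. The contraction of $y$ over each unit of time absorbs the error, so $Z^t$ stays in a thin tube forever. Let $s_t$ be its lifted $s$-coordinate. The bound on $s_{t+1}-s_t$ follows from (4.1). □

## 5. Oscillation of the objective function.

The terminals of section 4 carry a negligible part of the total weight, so their motion is hardly visible in the objective. We now use them to twist two long chains that carry almost all of it.

**Theorem 5.1.** *For every $\nu\in(0,1)$ and $\epsilon>0$ there is a real symmetric matrix $C$ with zero diagonal such that Algorithm 1, started at $X^0=I$, satisfies*

$$\limsup_{k\to\infty}\frac{F^k}{F^*}\ge1-\nu-\epsilon,\qquad\liminf_{k\to\infty}\Big|\frac{F^k}{F^*}\Big|\le\epsilon .$$

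It suffices to prove this for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$. Throughout this section $X^0=I$, and the constants in $O(\epsilon)$ are absolute.

### 5.1. An amplifier of bounded weight.

The weight of the network that drives the chains must not grow with their length. We therefore make a complicated control signal with a very light network, and amplify it. Errors are removed at each stage of amplification, following von Neumann's idea of signal restoration [11].

**Lemma 5.2.** *There are positive constants $B,\theta,h_1,T_1$, depending only on $\epsilon$ and $\nu$, such that for every $d\ge1$ there is a network of weight at most $B$ with the following properties. It is attached to two input nodes, on which it exerts forces at most $B2^{-d}$, and it contains two output nodes. Suppose that:*

- *after the first cycle, the input nodes move by at most $2\sqrt{h_1}$ per cycle;*
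- *their inner product $y_t$ satisfies $|y_t|\le1/3$, $|y_1|\le\epsilon$, and $|y_t-y_{t'}|\le\epsilon$ whenever $|t-t'|\le dT_1$;*
- *the outside forces on each output node have norm at most $\theta$.*

*Then the inner product of the output nodes is within $5\epsilon$ of $y_t$ for all $t\ge1$.*

*Proof.* Let $Q$ be continuous and nondecreasing, with $|Q|\le1/2$, and with $Q=\gamma$ on $[\gamma-\epsilon/4,\gamma+\epsilon/4]$ for each $\gamma\in\epsilon\mathbb Z\cap[-0.4,0.4]$.

A *stage* consists of two terminals of step $h_1$, with inner product $z$, and a controller. The controller is attached to these terminals and to the preceding pair, whose inner product we call $z^{\rm in}$. Take $\theta:=\epsilon/100$ in Proposition 4.3. Let $\Lambda$ vanish except for the entry joining the two terminals of the stage, which is

$$Q(z^{\rm in})\big/\big(2\max\{1-z^2,1/2\}\big).$$

Connect $d$ identical stages in series, and multiply all weights of stage $j$ by $2^{j-d}$. The bounds on weight and on force follow by summing a geometric series.

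Relative to the scale of a stage, the next stage exerts a mean projected force of at most $2\theta$ on each of its terminals. All instantaneous relative forces are bounded independently of $d$. Thus, for small $h_1$ and $|z|\le0.7$, (4.1) gives

$$z_{t+K}=z_t+Kh_1\big(Q(z_t^{\rm in})-z_t+\text{error}\big),\qquad|\text{error}|\le\epsilon/8 .$$

Since $z_1=O(\sqrt{h_1})$, we have $|z_t|\le0.6$ for all $t$.

Let $\gamma\le\gamma'$ be two of the grid points above, and put $\mathcal I:=[\gamma-\epsilon/4,\gamma'+\epsilon/4]$. While $z^{\rm in}\in\mathcal I$, we have $Q(z^{\rm in})\in[\gamma,\gamma']$. Hence $z$ enters $\mathcal I$ within $T_1=O(1/(\epsilon h_1))$ cycles and stays there as long as $z^{\rm in}$ does. If this period starts at $t=1$ and $\gamma\le0\le\gamma'$, there is no delay.

Apply this observation successively to the $d$ stages. For $t>dT_1$, use grid points within $2\epsilon$ of $y_t$ that enclose $[y_t-\epsilon,y_t+\epsilon]$. For $t\le dT_1$, use $\pm2\epsilon$. □

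### 5.2. The instance.

Let $\ell$ be a large integer, let $c_0$ be a large absolute constant, and put $\varphi_{\max}:=\ell\,(\pi/2-(c_0+2)\epsilon)$. Let $\varphi:\mathbb R/\mathbb Z\to[0,\varphi_{\max}]$ be smooth, attain $\varphi_{\max}$, and vanish outside $[1/2,1/2+\delta]$. The number $\delta\le1/10$ will be chosen in terms of $\epsilon$ and $\ell$. Define

$$(u_1,u_2)(\varphi):=\big(\cos(\tfrac\pi4+\varphi),\ \sin(\tfrac\pi4+\varphi)\big),\qquad\omega_0:=1+\frac1{10\sqrt2},\qquad\zeta_j(\varphi):=\Big(\omega_0-\frac{u_j(\varphi)}{10}\Big)^{-2}-1 .$$

Then $|\zeta_j|\le0.28$ and $\zeta_j(0)=0$. The network has three parts, in the following order.

*The clock.* Apply Corollary 4.6 with $m=4$ and $\epsilon':=\min\{\epsilon,\delta/10\}$ to the curve

$$\Gamma_{12}=\zeta_1(\varphi(s)),\quad\Gamma_{34}=\zeta_2(\varphi(s)),\quad\Gamma_{13}=\frac{\sin2\pi s}{10},\quad\Gamma_{14}=\frac{1-\cos2\pi s}{10},\quad\Gamma_{23}=\Gamma_{24}=0.$$

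This curve is embedded, and its matrices are strictly diagonally dominant. Put $\varphi_t:=\varphi(s_t)$.

*Two amplifiers.* Attach an amplifier with $d$ stages to each of the pairs $(a_1,a_2)$ and $(a_3,a_4)$ of the clock. Take the step $h$ of the clock comparable to $1/d$, with a constant so small that Lemma 5.2 applies. Scale the clock by a constant times $2^{-d}$, chosen so that the forces from the amplifiers are among those tolerated in Lemma 4.4. These constants are independent of $d$.

The weight of the clock is then $O(d2^{-d})$. For large $d$ it is at most $1$, and $|\varphi_t-\varphi_{t-1}|\le\epsilon/\ell^2$. Let $P_j$ be the sum of the two output vectors of amplifier $j$. Lemma 5.2 gives

$$|P_j^t|^2=2+2\zeta_j(\varphi_t)+O(\epsilon).\tag{5.1}$$

*The chains.* This part consists, in order, of:

- eight couplers $c_j^{\alpha\beta}$, with $j\in\{1,2\}$ and $\alpha,\beta\in\{+1,-1\}$;
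- two anchors $b_1',b_2'$;
- two roots $b_1,b_2$;
- the pairs $v_0^{\pm},v_1^\pm,\dots,v_{\ell-1}^\pm$.

All these nodes have the same noise level $\eta$, which is chosen last. Write $b_1^\beta:=b_1$, $b_2^\beta:=\beta b_2$ and $v_\ell^\beta:=(b_1^\beta+b_2^\beta)/\sqrt2$. Choose the edges so that $c_j^{\alpha\beta}$ has input

$$\frac1{\sqrt2\,\epsilon}\Big(\frac{P_j}\epsilon+\alpha(v_0^\beta-b_j^\beta)\Big).$$

Join $b_j'$ to $b_j$ with weight $100$, join $v_0^\beta$ to $b_j^\beta$ with weight $\omega_0$, and join $v_i^\beta$ to $v_{i+1}^\beta$ with weight $\epsilon$ for $0\le i<\ell$. An edge to $b_j^\beta$ or $v_\ell^\beta$ means the corresponding combination of edges to the roots.

Finally multiply all weights of this part by a number $\kappa>0$ so small that the forces on the amplifier outputs are at most $\theta$. This number depends only on $\epsilon$ and $\nu$. It does not affect the updates within this part, so we omit it from their inputs. The total weight outside the links $v_i^\beta v_{i+1}^\beta$ is bounded independently of $\ell$.

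### 5.3. Proof of Theorem 5.1.

*Step 1: symmetry.* Two signed permutations of the nodes preserve the weights. The first negates the roots, their anchors and all $v_i^\beta$, and exchanges $\alpha$ with $-\alpha$. The second negates $b_2,b_2'$ and exchanges $\beta$ with $-\beta$.

Nodes that are exchanged lie in a consecutive group with no internal edges. Their initial vectors are orthogonal and have equal lengths. Each permutation therefore defines an isometry through its action on the initial and fresh vectors. By induction on the steps, this isometry acts in the same way on all later node vectors.

Write $v_i^\beta=x_{1,i}+\beta x_{2,i}$. The two isometries act with signs $(+,+)$ on $P_1,P_2$, with signs $(-,+)$ on $b_1,x_{1,i}$, and with signs $(-,-)$ on $b_2,x_{2,i}$. These three families thus lie in mutually orthogonal subspaces at all times.

It follows that the two couplers $c_j^{\pm,\beta}$ exert on $v_0^\beta$ the force $\omega_j(v_0^\beta-b_j^\beta)+O(\sqrt\eta)$, evaluated at the old vectors, and the opposite force on $b_j^\beta$. Here

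$$\omega_j=\Big(\tfrac12|P_j|^2+\tfrac12\epsilon^2|v_0^\beta-b_j^\beta|^2\Big)^{-1/2}=\omega_0-\frac{u_j(\varphi_t)}{10}+O(\epsilon)$$

by (5.1), and $\omega_j$ does not depend on $\beta$. For $t\ge2$, up to $O(\sqrt\eta)$, the input of $b_j$ is

$$(100+2\omega_j)b_j^{t-1}+2(\omega_0-\omega_j)x_{j,0}^{t-1}+\sqrt2\,\epsilon\,x_{j,\ell-1}^{t-1}.\tag{5.2}$$

The components in the subspace of $b_j$ of the inputs of $v_0^+$ and of $v_i^+$, $0<i<\ell$, are respectively

$$(\omega_1+\omega_2)x_{j,0}^{t-1}+\omega_0b_j^t-\omega_jb_j^{t-1}+\epsilon x_{j,1}^{t-1},\qquad\epsilon(x_{j,i-1}^t+x_{j,i+1}^{t-1}).\tag{5.3}$$

For $i=\ell-1$, the last vector in (5.3) is to be read as $b_j^t/\sqrt2$.

*Step 2: planar motion.* Measure the departure of the chains from the plane of the roots by

$$\Delta_t:=\max_{j,i}\operatorname{dist}(x_{j,i}^t,\mathbb Rb_j^t).$$

Let $\chi_i^t$ be a polar angle of $(\langle x_{1,i}^t,b_1^t\rangle,\langle x_{2,i}^t,b_2^t\rangle)$, with $\chi_\ell^t=\pi/4$. We shall maintain, for suitable choices of these angles,

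$$\Big|\chi_i^t-\frac\pi4-\Big(1-\frac i\ell\Big)\varphi_t\Big|\le c_0\epsilon+\frac{\epsilon\,i(\ell-i)}{\ell^2}.\tag{5.4}$$

The initial vectors of this part have norm $O(\sqrt\eta)$. In the first cycle the anchors normalize the initial roots, the roots copy the anchors, and then each $v_i^\beta$ becomes $(b_1+\beta b_2)/\sqrt2+O(\sqrt\eta)$. Since $\varphi_1=0$, (5.4) holds at $t=1$, and $\Delta_1=O(\sqrt\eta)$.

Suppose that (5.4) holds at time $t-1$, and first consider the limiting case $\Delta_{t-1}=\eta=0$. By (5.2), the roots do not move. In their plane, the input of $v_0^+$ is

$$(\omega_1+\omega_2)v_0^++\tfrac1{10}(u_1,u_2)(\varphi_t)+O(\epsilon),\qquad1\le\omega_1+\omega_2\le3 .$$

Its angular deviation from $\pi/4+\varphi_t$ is therefore at most $0.99$ times that of $v_0^+$, plus $O(\epsilon)$. If $c_0$ is large and $\epsilon$ is small, (5.4) holds for $i=0$ with margin $\epsilon$.

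For $i>0$, the choice of $\varphi_{\max}$ ensures, inductively in $i$, that $|\chi_{i-1}^t-\chi_{i+1}^{t-1}|\le\pi-\epsilon$. Hence $\chi_i^t=(\chi_{i-1}^t+\chi_{i+1}^{t-1})/2$. Averaging the bounds in (5.4) at $i-1$ and $i+1$ gains $\epsilon/\ell^2$, while the change of $\varphi_t$ costs at most $\epsilon/(2\ell^2)$. So (5.4) again holds with a margin.

In this computation the norms of the inputs are bounded below in terms of $\epsilon$. Consequently (5.4) also passes from $t-1$ to $t$ whenever $\Delta_{t-1}$ and $\eta$ are sufficiently small. Moreover, by (5.2) and (5.3), the new vectors in each subspace are linear combinations of the old ones with bounded coefficients, up to $O(\sqrt\eta)$. Thus

$$\Delta_t\le G(\Delta_{t-1}+\sqrt\eta),\tag{5.5}$$

where $G$ depends only on $\epsilon$ and $\ell$.

*Step 3: the chains flatten while they are idle.* Consider $k\le2/h$ cycles, starting from time $t$, during which $\varphi$ is zero, and suppose that $\Delta$ and $\eta$ are sufficiently small throughout. Fix $j$ and put $e:=b_j^t$. By (5.2) the root stays close to $e$. By (5.4), the vectors $b_j$ and $x_{j,i}$ all have inner product at least $1/2$ with $e$.

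During these cycles $\omega_j=1+O(\epsilon)$, so the coefficients in (5.2) are positive. The coefficient of the old root in the new root is at least $0.99$, and $0.99\,\omega_0-\omega_j\ge1/20$. Substituting (5.2) into (5.3), we see that every new vector is, up to $O(\sqrt\eta)$, a nonnegative combination of old ones. Because the chain is updated in increasing order, the old root has a coefficient bounded below in every such combination.

The map $x\mapsto x/\langle x,e\rangle$ turns these nonnegative combinations into convex combinations, in all of which the image of the old root has weight bounded below. Each cycle therefore multiplies the diameter of the set of images by at most some $\vartheta<1$, up to an additive $O(\sqrt\eta)$. Here $\vartheta$ depends only on $\epsilon$ and $\ell$. The larger of the two diameters is at most $4\Delta_t$ at the start and at least $\Delta_{t+k}$ at the end. Hence

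$$\Delta_{t+k}\le4\vartheta^k\Delta_t+O(k\sqrt\eta).\tag{5.6}$$

*Step 4: all revolutions of the clock.* Let $t_0:=1$, and for $k\ge1$ let $t_k$ be the first time at which $s_t\ge k$. By Corollary 4.6, there are at most $2/h$ cycles between $t_k$ and $t_{k+1}$. They consist of an idle stretch of at least $1/(4h)$ cycles, then at most $2\delta/h+2$ further cycles, and then another idle stretch.

Choose $\delta$ so that $G^{2\delta}\vartheta^{1/4}<1$. This is possible because $G$ and $\vartheta$ do not depend on the clock. For large $d$, and hence small $h$, (5.5) and (5.6) give

$$\Delta_{t_{k+1}}\le\tfrac12\Delta_{t_k}+B_1\sqrt\eta,\qquad\max_{t_k\le t\le t_{k+1}}\Delta_t\le B_1(\Delta_{t_k}+\sqrt\eta),$$

where $B_1$ is independent of $k$ and $\eta$. Now choose $\eta$ small. By induction on $t$, all smallness conditions used above hold forever, $\Delta_t=O(\sqrt\eta)$ uniformly in $t$, and (5.4) holds for all $t$.

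*Step 5: the objective.* Let $C$ be given by Lemma 4.1, and put $W_1:=4\kappa\epsilon\ell$. By (5.4), each link of the chains spans an angle $\varphi_t/\ell+O(\epsilon)$. The rest of the network has weight bounded independently of $\ell$. So, for large $\ell$, Lemma 4.1 gives

$$-F^t=W_1\big(\cos(\varphi_t/\ell)+O(\epsilon)\big),\qquad W\le\frac{W_1(1+O(\epsilon))}{1-\nu}.$$

In every revolution there are times with $\varphi_t=0$. This shows that

$$W_1(1-O(\epsilon))\le-F^*\le W,$$

and at those times $F^t/F^*\ge1-\nu-O(\epsilon)$. In every revolution there is also a time with $\varphi_t\ge\varphi_{\max}-\epsilon$. At that time $\cos(\varphi_t/\ell)=O(\epsilon)$, and so $|F^t/F^*|=O(\epsilon)$. □

**Remark 5.3.** Theorem 5.1 does not conflict with Theorem 3.4 of [14], which keeps the barrier parameter fixed instead of $\nu$. It also concerns the iteration without a stopping test. The test in [14] halts as soon as a cycle fails to decrease the objective sufficiently, and so would conceal the oscillation.

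## 6. Conclusion.

Fixing the Schur complement bound changes the RBR method qualitatively. If $\nu$ is polynomially small in the accuracy and in the total weight, measured in units of the smallest nonzero cost, the method stays near the optimal value after $1/\nu$ cycles. If $\nu$ is chosen before the instance, a submatrix of the iterates can follow a prescribed differential equation, and the objective can lose almost all of its progress infinitely often.

We have not tried to optimize the exponent in Theorem 3.1. The instances of Theorem 5.1 are very large, their weights vary widely, and the proof uses the symmetry of the starting point $I$. We do not know whether the same oscillation can occur with weights $\pm1$, or from an open set of starting points.
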